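\documentclass[aps,pra,onecolumn,notitlepage,amsmath,amssymb]{revtex4-1}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\D}[2]{\mathbb{D}\!\left(#1\,\middle\|\,#2\right)}
\newcommand{\G}[3]{G_{#1}\!\left(#2\,\middle\|\,#3\right)}
\newcommand{\tr}[1]{\operatorname{tr}\!\left(#1\right)}
\newcommand{\eqdef}{\triangleq}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\tA}{\widetilde{A}}
\newcommand{\trho}{\widetilde{\rho}}
\newcommand{\tl}{\widetilde{\lambda}}
\newcommand{\unif}{\mathrm{unif}}

\begin{document}

\title{A short proof of covert and secret key expansion\\ over finite-dimensional quantum channels}
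\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Tahmasbi and Bloch showed that two parties can expand a secret key over a finite-dimensional memoryless quantum channel while remaining undetected, provided that the adversary's observations are noisy enough and that uniformly distributed public messages raise no suspicion. We give a short proof of both of their theorems. For known classical-quantum channels, we obtain their throughput for forward reconciliation and, when the innocent symbol leaves the receiver's measurement uncorrelated with the adversary, their throughput for reverse reconciliation. For unknown channels, we obtain their covertness and key length under lower bounds on the eigenvalues of the adversary's innocent state and of the process matrix. In every case the key is a position in a public list of random strings. The proof uses tests that act only on the non-innocent positions, R\'enyi quantities of fixed order, and tomography probes that average to the innocent state. It needs no representation theory, no discretization of the set of channels, and no expansion of error exponents.
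\end{abstract}

\maketitle

\section{Introduction}

A secret key protects the content of a transmission. Covertness asks in addition that an adversary be unable to tell whether a transmission took place. Over $T$ uses of a noisy channel, this requirement typically limits the sender to about $\sqrt{T}$ non-innocent symbols, both for classical~\cite{Bash2013,Wang2016b,Bloch2016} and for classical-quantum (cq) channels~\cite{Sheikholeslami2016,Wang2016c}. Agreeing in secret on the positions of these symbols costs more key than they can produce~\cite{Arrazola2016}.

Building on their classical results~\cite{TB2017}, Tahmasbi and Bloch~\cite{TB} showed that this agreement is unnecessary and that covert key expansion is possible. Their first theorem treats a known channel. Its proof combines a likelihood encoder, the covert codes of~\cite{Sheikholeslami2016}, and a third-order expansion of a resolvability exponent. Their second theorem treats an unknown channel. Its proof further requires a universal decoder built from Schur--Weyl duality, a finite approximation of the set of channels, tomography hidden by pulse-position modulation, and perturbation bounds for complementary channels. Among later works, the closest is that of Kimelfeld, Bash, and Pereg~\cite{Kimelfeld2025}, who determine the covert secrecy capacity of a known cq-channel without public discussion, which corresponds to the forward part of the first theorem. Bosonic channels are studied in~\cite{TB2019}, and universal wiretap codes without a covertness constraint in~\cite{Matsuura2025,Watanabe2026}. We are not aware of another proof of the reverse part of the first theorem, or of the second theorem.

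Our contribution is a single short argument for both theorems. Bob publishes a list of uniformly random strings, and the key is the position of the string that is correlated with the transmission. Three choices keep the analysis short. First, a candidate is tested only where the input is non-innocent. The error bound then requires only operator upper bounds on Bob's states, so that a channel estimate of constant accuracy replaces the universal decoder. Second, the list is part of the public message. An average over random codes is thus the actual performance of the protocol on every channel, and no code has to be selected. Third, the hypotheses of the second theorem force the innocent state to have full rank. Tomography can therefore use probes that average to that state, which Eve cannot detect at all.

Several ingredients are borrowed. Public lists come from position-based coding and convex splitting~\cite{Anshu2019,Anshu2017}, which were applied to wiretap channels by Wilde~\cite{Wilde2017} and to key distillation by Khatri, Kaur, Guha, and Wilde~\cite{Khatri2019}. Our resolvability lemma and its proof are Hayashi's~\cite{Hayashi2015}; see~\cite{Cheng2025} for a sharper form. Our error bound pairs two operator inequalities as in~\cite{Hayashi2007}, and the classical decoder of~\cite{Bloch2016} already ignores the innocent positions. That an ensemble can hide behind a mixed innocent state is known in covert communication~\cite{Sheikholeslami2016,ZivariFard2026}. Apart from textbook facts, the only results that we use without proof are the two general inequalities~\eqref{eq:aud} and~\eqref{eq:hn}.

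We recall the model in Section~\ref{sec:model} and state the two theorems in Sections~\ref{sec:known} and~\ref{sec:unknown}. The complete proofs are in Appendices~\ref{app:known} and~\ref{app:unknown}.

\section{Notation}
\label{sec:notation}

All Hilbert spaces have finite dimension. Logarithms are natural and lengths are in nats, so that a string of $b$ bits has length $b\log 2$. We identify a probability mass function (PMF) with a diagonal density operator, and call it \emph{dyadic} if its values are multiples of $2^{-b}$ for some $b$. For Hermitian $A$, we write $\lambda_{\min}(A)$ for the least eigenvalue and $\{A\succeq0\}$ for the projection onto the eigenspaces with non-negative eigenvalues. For a cq-channel $x\mapsto\rho_x$, we set $\rho_{\mathbf x}\eqdef\rho_{x_1}\otimes\cdots\otimes\rho_{x_T}$ and, if the input is binary, $\rho_\alpha\eqdef(1-\alpha)\rho_0+\alpha\rho_1$.

For density operators, $\D{\rho}{\sigma}\eqdef\tr{\rho(\log\rho-\log\sigma)}$ and $\chi_2(\rho\|\sigma)\eqdef\tr{\rho^2\sigma^{-1}}-1=\tr{(\rho-\sigma)^2\sigma^{-1}}$. Both are infinite if the support of $\rho$ is not contained in that of $\sigma$. For $A,B\succeq0$, we also use
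\begin{align}
\G{s}{A}{B}\eqdef\frac{\tr{A^{1+s}B^{-s}}-1}{s},
\end{align}
where either $s\in\,]-1,0[$, or $s\in\,]0,1]$ and $B\succ0$. This quantity is continuous in $(A,B)$. For density operators with eigendecompositions $\rho=\sum_ia_i\ket{e_i}\bra{e_i}$ and $\sigma=\sum_jb_j\ket{f_j}\bra{f_j}$,
\begin{align}
\G{s}{\rho}{\sigma}=\sum_{i:a_i>0}\sum_j a_i\,|\langle e_i|f_j\rangle|^2\,\frac{(b_j/a_i)^{-s}-1}{s}.
\end{align}
Hence $\G{s}{\rho}{\sigma}$ is non-decreasing in $s$, equals $\chi_2(\rho\|\sigma)$ at $s=1$, and tends to $\D{\rho}{\sigma}$ as $s\to0$. The limit from below holds also when $\D{\rho}{\sigma}=\infty$.

\section{Model of covert and secret key generation}
\label{sec:model}

We use the model of~\cite{TB}. At each of $T$ steps, Alice sends a symbol $x\in\{0,1\}$, and Bob and Eve receive the two parts of a state $\rho_x^{BE}$. The symbol $0$ is innocent: it is the input when no protocol is run. Bob may measure the systems that he has received and may send messages, from alphabets fixed in advance, over an authenticated public channel of unlimited capacity. Alice's inputs may depend on earlier messages. Both parties have local randomness and may consume a pre-shared secret key. In the end, they hold binary strings $S^X$ and $S^Y$ of a length fixed in advance, and they choose prefixes $K^X$ and $K^Y$ of these strings as their keys.

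Let $\mathbf E$ denote all of Eve's systems and $W$ all public messages. An $(\epsilon,\delta,\mu)$-protocol is one for which
\begin{align}
P_e&\eqdef\mathbb P(K^X\neq K^Y)\leq\epsilon,\\
S&\eqdef\D{\rho^{\mathbf EWS^X}}{\rho^{\mathbf EW}\otimes\rho_\unif^{S^X}}\leq\delta,\\
C&\eqdef\D{\rho^{\mathbf EW}}{(\rho_0^E)^{\otimes T}\otimes\rho_\unif^W}\leq\mu,
\end{align}
where $\rho_\unif$ denotes a uniform distribution. As in~\cite{Hou2014,TB}, we treat secrecy and covertness together through the identity
\begin{align}
\label{eq:sum}
S+C=\D{\rho^{\mathbf EWS^X}}{(\rho_0^E)^{\otimes T}\otimes\rho_\unif^{WS^X}}.
\end{align}
We abbreviate $\chi_2^E\eqdef\chi_2(\rho_1^E\|\rho_0^E)$.

Two conventions will be convenient. In the \emph{idle} protocol, Alice sends only zeros and the key is empty, so that $P_e=S=C=0$. A public message that precedes or follows a block of transmissions is sent during an extra step with input $0$. We omit these $O(1)$ steps, which affect neither $P_e$, $S$, $C$ nor any limit.

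\section{Key generation over a known cq-channel}
\label{sec:known}

A throughput $\Theta$ is achievable over a known channel if there are $(\epsilon_T,\delta_T,\mu_T)$-protocols, with $\epsilon_T,\delta_T,\mu_T\to0$, that consume a key of length $r_T$ and generate one of length $\ell_T=\omega(\log T)$, such that
\begin{align}
\lim_{T\to\infty}\frac{\ell_T-r_T}{\sqrt{T\mu_T}}\geq\Theta.
\end{align}
The covert and secret key capacity $C_{\mathrm{qck}}$ is the supremum of such $\Theta$.

Both protocols below use a public list whose entries are indexed by pairs $(k,j)$. The first index gives the key, and the second only serves to confuse Eve. With forward reconciliation, the entries are sparse input sequences; Alice transmits one of them and Bob identifies it. With reverse reconciliation, Alice transmits a sparse random sequence, Bob hides his measurement record among decoys, and Alice identifies it. The same tests serve in both directions. The resulting theorem is proved in Appendix~\ref{app:known}.

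\begin{theorem}[{\cite[Theorem 1]{TB}}]
\label{th:known}
Let $\calH^B$ and $\calH^E$ be finite-dimensional and suppose that $0<\chi_2^E<\infty$. Let $\trho_x^{BE}$ be the state obtained from $\rho_x^{BE}$ by measuring $B$ in an arbitrary fixed orthonormal basis, so that $\trho_x^E=\rho_x^E$. Then
\begin{align}
\label{eq:forward}
C_{\mathrm{qck}}\geq\sqrt{\frac{2}{\chi_2^E}}\left(\D{\trho_1^B}{\trho_0^B}-\D{\trho_1^E}{\trho_0^E}\right).
\end{align}
If $\trho_0^{BE}=\trho_0^B\otimes\trho_0^E$, then also
\begin{align}
\label{eq:reverse}
C_{\mathrm{qck}}&\geq\sqrt{\frac{2}{\chi_2^E}}\,\D{\trho_1^B}{\trho_0^B}\\
\label{eq:reverse2}
&=\sqrt{\frac{2}{\chi_2^E}}\left(\D{\trho_1^{BE}}{\trho_0^{BE}}-\D{\trho_1^E}{\trho_0^E}-\D{\trho_1^{BE}}{\trho_1^B\otimes\trho_1^E}\right).
\end{align}
\end{theorem}

In~\cite{TB}, the reverse bound is given in the form~\eqref{eq:reverse2}, and~\eqref{eq:reverse} is deduced when $\trho_1^{BE}$ is a product as well. The two expressions agree without that assumption. Our proof includes the case $\D{\trho_1^B}{\trho_0^B}=\infty$.

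\section{Key generation over an unknown quantum channel}
\label{sec:unknown}

Alice now represents her symbols by known states $\rho_0^{\tA}$ and $\rho_1^{\tA}$, and each transmitted system passes through the same unknown channel $\calE$ from $\tA$ to $B$, both of dimension $d$. Eve holds the output of a complementary channel $\calE_{\tA\to E}$. We write
\begin{align}
\rho_x^B\eqdef\calE(\rho_x^{\tA}),\qquad\rho_x^E\eqdef\calE_{\tA\to E}(\rho_x^{\tA}),\qquad D(\calE)\eqdef\D{\rho_1^B}{\rho_0^B}-\D{\rho_1^E}{\rho_0^E}.
\end{align}
As in~\cite{TB}, Alice may send other states while the channel is being estimated. The process matrix $\chi\succeq0$ is defined by $\calE(\rho)=\sum_{j,k}\chi_{j,k}\widetilde E_j\rho\widetilde E_k^\dagger$, where $\widetilde E_{d(n-1)+m}\eqdef\ket n\bra m$. The following theorem is proved in Appendix~\ref{app:unknown}.

\begin{theorem}[{cf.~\cite[Theorem 2]{TB}}]
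\label{th:unknown}
Fix $\tl^\chi,\tl^E\in\,]0,1]$, $\zeta\in\,]0,1[$, and a sequence
\begin{align}
\label{eq:alpha}
\alpha_T\in\omega\!\left(\frac{\log T}{T}\right)\cap o\!\left(\frac1{\sqrt T}\right).
\end{align}
There are a sequence $\epsilon_T\to0$ and protocols consuming a key of length $r_T=o(\alpha_TT)$, none of which depends on the channel, with the following properties. Over every channel with
\begin{align}
\label{eq:condE}
\lambda_{\min}(\rho_0^E)\geq\tl^E,
\end{align}
they are $(\epsilon_T,\epsilon_T,\mu_T)$-protocols with
\begin{align}
\label{eq:mu}
\mu_T\leq(1+\epsilon_T)\frac{\alpha_T^2\chi_2^ET}{2}.
\end{align}
If the channel also satisfies
\begin{align}
\label{eq:condchi}
\lambda_{\min}(\chi)\geq\tl^\chi,
\end{align}
then with probability at least $1-\epsilon_T$ the length $\ell$ of the key satisfies
\begin{align}
\label{eq:key}
\ell\geq(1-\zeta)D(\calE)\alpha_TT.
\end{align}
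If~\eqref{eq:key} is required only when $D(\calE)\geq\gamma$, for a fixed $\gamma>0$, then $r_T=O(\log T)$ suffices.
\end{theorem}

The statement in~\cite{TB} has two further hypotheses that we do not need, namely $\alpha_T\in\omega((\log T/T)^{2/3})$ and a lower bound on $\lambda_{\min}(\rho_0^B)$. It does not bound $r_T$.

The two bounds on $r_T$ arise as follows. Our protocol, like that of~\cite{TB}, loses an arbitrarily small additive constant in $D(\calE)$. The factor $1-\zeta$ absorbs this loss when $D(\calE)\geq\gamma$, but not uniformly as $D(\calE)$ approaches zero. To obtain~\eqref{eq:key} for all channels at once, we copy $o(\alpha_TT)$ pre-shared bits to the output. These bits are counted in $r_T$ and add nothing to the net gain, for which the proof gives $\ell-r_T\geq(D(\calE)-\epsilon_T)\alpha_TT$. We also note that our protocol makes more use of the public channel than that of~\cite{TB}. The model does not charge for this, and $O(T\log T)$ public bits are enough by the remark that ends Appendix~\ref{app:known}.

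\appendix

\section{Proof of Theorem~\ref{th:known}}
\label{app:known}

\subsection{Preliminaries}

In both appendices, $\alpha_T$ satisfies~\eqref{eq:alpha}, and $\alpha$ is $\alpha_T$ rounded down to a multiple of $2^{-\lceil\log_2T\rceil}$. Thus Bernoulli$(\alpha)$ is dyadic, $\alpha\leq\alpha_T$, and $\alpha/\alpha_T\to1$.

We use two standard inequalities. For $A,B\succeq0$, $s\in\,]0,1[$, and $\Pi=\{A-B\succeq0\}$, the inequality of Audenaert \emph{et al.}~\cite{Audenaert2007} reads
\begin{align}
\label{eq:aud}
\tr{A(I-\Pi)}+\tr{B\Pi}\leq\tr{A^{1-s}B^s}.
\end{align}
For $0\preceq A\preceq I$ and $B\succeq0$, with inverses taken on the support, that of Hayashi and Nagaoka~\cite{HN2003} reads
\begin{align}
\label{eq:hn}
I-(A+B)^{-1/2}A(A+B)^{-1/2}\preceq2(I-A)+4B.
\end{align}
The first lemma is a form of the usual estimate behind the square-root law~\cite{Sheikholeslami2016,Wang2016c}.

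\begin{lemma}
\label{lm:cost}
If $\rho_0\succ0$ and $0\leq\alpha<1$, then $\D{\rho_\alpha}{\rho_0}\leq\dfrac{\alpha^2\chi_2(\rho_1\|\rho_0)}{2(1-\alpha)}$.
\end{lemma}
\begin{proof}
Let $A\eqdef\rho_1-\rho_0$ and $F(z)\eqdef\D{\rho_z}{\rho_0}$. Then $F'(z)=\tr{A(\log\rho_z-\log\rho_0)}$, so that $F(0)=F'(0)=0$. For $z\leq\alpha$, the Cauchy--Schwarz inequality and $\rho_z\succeq(1-\alpha)\rho_0$ give
\begin{align}
F''(z)=\int_0^\infty\tr{\left[A(\rho_z+rI)^{-1}\right]^2}dr\leq\int_0^\infty\tr{A^2(\rho_z+rI)^{-2}}dr=\tr{A^2\rho_z^{-1}}\leq\frac{\chi_2(\rho_1\|\rho_0)}{1-\alpha}.
\end{align}
Integrating twice proves the claim.
\end{proof}

\subsection{Testing and resolvability bounds}

Let $\beta_0,\beta_1\succeq0$ and $N\geq1$. For $\mathbf x\in\{0,1\}^T$ with $n$ ones, let $\Pi_{\mathbf x}$ be the projection that acts as $\{\beta_1^{\otimes n}-N\beta_0^{\otimes n}\succeq0\}$ on the positions of the ones and as the identity elsewhere.

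\begin{lemma}
\label{lm:test}
Let $\mathbf X$ have independent Bernoulli$(\alpha)$ entries and let $s\in\,]0,1[$. For every cq-channel $x\mapsto\nu_x$ with $\nu_1\preceq\beta_1$ and $\nu_\alpha\preceq\beta_0$,
\begin{align}
\label{eq:test}
\mathbb E\left[\tr{\nu_{\mathbf X}(I-\Pi_{\mathbf X})}+N\tr{\nu_\alpha^{\otimes T}\Pi_{\mathbf X}}\right]\leq N^se^{-s\alpha T\G{-s}{\beta_1}{\beta_0}}.
\end{align}
\end{lemma}
\begin{proof}
Suppose that $\mathbf X$ has $n$ ones. On their positions, the two states reduce to $\nu_1^{\otimes n}\preceq\beta_1^{\otimes n}$ and $\nu_\alpha^{\otimes n}\preceq\beta_0^{\otimes n}$. By~\eqref{eq:aud}, the bracket is at most $N^sz^n$ with $z\eqdef\tr{\beta_1^{1-s}\beta_0^s}$. Since $n$ is binomial, $\mathbb E[z^n]=(1-\alpha(1-z))^T\leq e^{-\alpha T(1-z)}$. Finally, $1-z=s\G{-s}{\beta_1}{\beta_0}$.
\end{proof}

\begin{lemma}[{Hayashi~\cite{Hayashi2015}}]
\label{lm:cover}
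Let $p$ be a PMF on a finite set $\calU$, and let $u\mapsto\sigma_u$ be a cq-channel of output dimension $d_E$ with $\sigma\eqdef\sum_up(u)\sigma_u\succ0$. Let $\mathbf U_1,\dots,\mathbf U_L$ be pairwise independent with law $p^{\otimes T}$, and set $\widehat\sigma\eqdef\frac1L\sum_j\sigma_{\mathbf U_j}$. For $s\in\,]0,1]$,
\begin{align}
\label{eq:cover}
\mathbb E\,\D{\widehat\sigma}{\sigma^{\otimes T}}\leq\frac{(T+1)^{d_E}}{sL^s}\,e^{sTg_s},\qquad g_s\eqdef\sum_up(u)\G{s}{\sigma_u}{\sigma}.
\end{align}
\end{lemma}
\begin{proof}
Put $\Sigma\eqdef\sigma^{\otimes T}$. The left-hand side is the average over $j$ of $\mathbb E\tr{\sigma_{\mathbf U_j}(\log\widehat\sigma-\log\Sigma)}$. Fix $j$, condition on $\mathbf U_j$, and put $A\eqdef\sigma_{\mathbf U_j}$. Let $A'\eqdef\sum_PPAP$, where $P$ runs over the $v\leq(T+1)^{d_E}$ spectral projections of $\Sigma$. The pinching inequality $A\preceq vA'$ gives
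\begin{align}
\mathbb E[\widehat\sigma\,|\,\mathbf U_j]=\frac1LA+\frac{L-1}L\Sigma\preceq\frac vLA'+\Sigma.
\end{align}
In a common eigenbasis $\{\ket i\}$, let $A'$ and $\Sigma$ have eigenvalues $a_i$ and $b_i$, and note that $a_i=\bra iA\ket i$. The logarithm is operator concave and operator monotone. Applying this to $\widehat\sigma+\varepsilon I$ and letting $\varepsilon\to0$, we bound the conditional expectation by
\begin{align}
\sum_ia_i\log\left(1+\frac{va_i}{Lb_i}\right)\stackrel{(a)}{\leq}\frac{v^s}{sL^s}\sum_ia_i^{1+s}b_i^{-s}\stackrel{(b)}{\leq}\frac{v^s}{sL^s}\tr{A^{1+s}\Sigma^{-s}},
\end{align}
where $(a)$ uses $\log(1+z)\leq z^s/s$, and $(b)$ uses Jensen's inequality $\bra iA\ket i^{1+s}\leq\bra iA^{1+s}\ket i$. The last trace factorizes over the $T$ positions, so its expectation is $(1+sg_s)^T\leq e^{sTg_s}$.
\end{proof}

\subsection{An auxiliary problem}

Let $p$ be a dyadic PMF on $\calU$, and fix a map $f:\{0,1\}^b\to\calU$ that carries the uniform distribution to $p$. Let $M\geq1$ be a power of two, let $L\geq1$, and set $N\eqdef ML$. A \emph{list} $W$ consists of strings $W_{k,j}\in(\{0,1\}^b)^T$ for $1\leq k\leq M$ and $1\leq j\leq L$. Applying $f$ to each letter of $W_{k,j}$ gives the \emph{entry} $\mathbf U_{k,j}\in\calU^T$.

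\begin{lemma}
\label{lm:list}
Let $\rho_0^E\succ0$ and $\sum_up(u)\sigma_u=\rho_\alpha^E$. Suppose that a list $W$ and an index $(K,J)$ are jointly uniform, and that Eve's state given $(W,K,J)$ is $\sigma_{\mathbf U_{K,J}}$. Then, for $s\in\,]0,1]$ and $g_s$ as in~\eqref{eq:cover},
\begin{align}
\label{eq:list}
\Delta\eqdef\D{\rho^{\mathbf EWK}}{(\rho_0^E)^{\otimes T}\otimes\rho_\unif^{WK}}\leq\frac{\alpha^2\chi_2^ET}{2(1-\alpha)}+\frac{(T+1)^{d_E}}{sL^s}\,e^{sTg_s}.
\end{align}
\end{lemma}
\begin{proof}
Given $(W,K)$, Eve holds $\widehat\sigma=\frac1L\sum_j\sigma_{\mathbf U_{K,j}}$, whose mean is $(\rho_\alpha^E)^{\otimes T}$. Therefore
\begin{align}
\label{eq:split}
\Delta=\mathbb E\,\D{\widehat\sigma}{(\rho_0^E)^{\otimes T}}=T\,\D{\rho_\alpha^E}{\rho_0^E}+\mathbb E\,\D{\widehat\sigma}{(\rho_\alpha^E)^{\otimes T}},
\end{align}
and Lemmas~\ref{lm:cost} and~\ref{lm:cover} bound the two terms.
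\end{proof}

We state the forward protocol in a form that also applies to unknown channels. Set
\begin{align}
\mu_T^*\eqdef\frac{\alpha^2\chi_2^ET}{2(1-\alpha)}+\frac1{T^2}.
\end{align}

\begin{lemma}
\label{lm:forward}
Fix $s\in\,]0,1[$ and $\eta,\lambda>0$. For all $\beta_0,\beta_1\succeq0$ and $R\geq0$, there is a protocol that consumes no key and generates a key of fixed length within $\log4$ of
\begin{align}
\label{eq:length}
\max\{\G{-s}{\beta_1}{\beta_0}-R-2\eta,\,0\}\,\alpha T.
\end{align}
Over every cq-channel with $\rho_0^E\succeq\lambda I$, it satisfies $S+C\leq\alpha T\chi_2^E$. If moreover
\begin{align}
\label{eq:match}
\rho_1^B\preceq\beta_1,\qquad\rho_\alpha^B\preceq\beta_0,\qquad\G{s}{\rho_1^E}{\rho_0^E}\leq R,
\end{align}
then $P_e\leq T^{-2}$ and $S+C\leq\mu_T^*$ for all $T$ beyond a threshold that depends only on $s,\eta,\lambda$, and $\{\alpha_T\}$.
\end{lemma}
\begin{proof}
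Let $L\eqdef\lceil e^{(R+\eta)\alpha T}\rceil$, and let $M\geq1$ be the largest power of two such that
\begin{align}
\label{eq:size}
\log(ML)\leq(\G{-s}{\beta_1}{\beta_0}-\eta)\alpha T.
\end{align}
If there is no such $M$, then~\eqref{eq:length} is less than $\log2$ and the idle protocol suffices. Otherwise, $\log M$ is within $\log4$ of~\eqref{eq:length}. Bob publishes a uniform list for $p=\mathrm{Bernoulli}(\alpha)$. Alice draws $(K,J)$ uniformly, transmits $\mathbf U_{K,J}$, and takes $K$ as her key. Bob estimates $(K,J)$ with the measurement operators $\Gamma^{-1/2}\Pi_{\mathbf U_{k,j}}\Gamma^{-1/2}$, where $\Gamma\eqdef\sum_{k,j}\Pi_{\mathbf U_{k,j}}$, completed arbitrarily on the kernel of $\Gamma$.

\textbf{Reliability.} Every other entry is independent of the transmitted one, and Bob's average state is $(\rho_\alpha^B)^{\otimes T}$. By~\eqref{eq:hn}, $P_e$ is thus at most four times the left-hand side of~\eqref{eq:test} with $\nu_x=\rho_x^B$. Under~\eqref{eq:match}, this gives $P_e\leq4e^{-s\eta\alpha T}$, which is eventually below $T^{-2}$ because $\alpha T=\omega(\log T)$.

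\textbf{Secrecy and covertness.} Lemma~\ref{lm:list} applies with $\sigma_x=\rho_x^E$, and $S+C=\Delta$ by~\eqref{eq:sum}. The first equality in~\eqref{eq:split} and convexity give $\Delta\leq\alpha T\,\D{\rho_1^E}{\rho_0^E}\leq\alpha T\chi_2^E$.

Now assume~\eqref{eq:match}. Each of $d_E$, $\chi_2^E$, and $\tr{(\rho_1^E)^{1+s}(\rho_0^E)^{-s}}$ is at most $1/\lambda$. Since $\rho_\alpha^E\succeq(1-\alpha)\rho_0^E$, and $z\mapsto z^{-1}$ and $z\mapsto z^{-s}$ are operator decreasing,
\begin{align}
\G{s}{\rho_0^E}{\rho_\alpha^E}&\leq\chi_2(\rho_0^E\|\rho_\alpha^E)\leq\frac{\alpha^2\chi_2^E}{1-\alpha}\leq\frac{\alpha^2}{(1-\alpha)\lambda},\\
\G{s}{\rho_1^E}{\rho_\alpha^E}&\leq\G{s}{\rho_1^E}{\rho_0^E}+\frac{(1-\alpha)^{-s}-1}{s\lambda}\leq R+\frac{\alpha}{(1-\alpha)\lambda}.
\end{align}
As $\alpha^2T\to0$, we obtain $Tg_s\leq R\alpha T+o(1)$. The last term of~\eqref{eq:list} is then at most $s^{-1}(T+1)^{1/\lambda}e^{-s\eta\alpha T+o(1)}$, which is eventually below $T^{-2}$.
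\end{proof}

\subsection{Proof of Theorem~\ref{th:known}}

Bob measures every system in the given basis, so that the channel becomes $x\mapsto\trho_x^{BE}$. Write $P_x\eqdef\trho_x^B$ for the PMF of his outcome. Since $\chi_2^E<\infty$, we may restrict $\calH^E$ to the support of $\rho_0^E$ and assume that $\rho_0^E\succ0$. Returning a pre-shared key achieves throughput zero, so only positive bounds need a proof.

Since $\chi_2^E>0$, we have $\sqrt{T\mu_T^*}\sim\alpha T\sqrt{\chi_2^E/2}$, while $\mu_T^*\to0$. Consider protocols that consume no key, satisfy $C\leq\mu_T^*$ and $P_e,S\to0$, and generate a key of length $(\kappa+o(1))\alpha T$ with $\kappa>0$. They achieve the throughput $\kappa\sqrt{2/\chi_2^E}$. To construct them, fix $s,\tau\in\,]0,1[$ and $\eta>0$, and set $\beta_x\eqdef P_x+\tau I$.

\textbf{Forward reconciliation.} With $R=\G{s}{\rho_1^E}{\rho_0^E}$, the conditions~\eqref{eq:match} hold as soon as $\alpha\leq\tau$. Lemma~\ref{lm:forward} gives $\kappa=\G{-s}{\beta_1}{\beta_0}-R-2\eta$. Letting $\eta,\tau\to0$ and then $s\to0$ proves~\eqref{eq:forward}.

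\textbf{Reverse reconciliation.} Assume that $\trho_0^{BE}=P_0\otimes\rho_0^E$. Alice transmits $\mathbf X$ with independent Bernoulli$(\alpha)$ entries. Bob first adds a little noise to make the law of his record dyadic. Fix a dyadic PMF $p$ with $p(u)>(1-\tau)P_0(u)$ for all $u$; one exists because these inequalities define a non-empty open set of PMFs. For large $T$, we can write $p=(1-\tau)P_\alpha+\tau q$ with $q$ a PMF. Bob replaces each outcome, independently with probability $\tau$, by a sample from $q$. The resulting record $\mathbf U$ has law $p^{\otimes T}$, and the channel from $\mathbf X$ to $\mathbf U$ is $\nu_x=(1-\tau)P_x+\tau q$. Clearly $\nu_1\preceq\beta_1$. Also $\nu_\alpha=p\preceq\beta_0$, because $p-(1-\tau)P_0$ is non-negative with total mass $\tau$.

Let $L\eqdef(T+1)^{d_E+3}$ and choose $M$ as in~\eqref{eq:size}. Since $\log L=o(\alpha T)$, this corresponds to $\kappa=\G{-s}{\beta_1}{\beta_0}-\eta$, which we may assume positive. Bob draws $(K,J)$ uniformly and takes $K$ as his key. He lets $W_{K,J}$ be a uniformly random preimage of $\mathbf U$ under $f$, draws the other strings uniformly and independently, and publishes the list. The preimage is itself uniform, so $(W,K,J)$ is uniform.

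The projection $\Pi_{\mathbf X}$ is diagonal and hence defines a set of records. Alice's key $\widehat K$ is the first index of an entry in this set, and is arbitrary if there is none. The decoys have law $\nu_\alpha^{\otimes T}$ and are independent of $\mathbf X$. The union bound and Lemma~\ref{lm:test} therefore give $P_e\leq e^{-s\eta\alpha T}$.

Given $(W,K,J)$, Eve holds $\sigma_{\mathbf U}$, where $p(u)\sigma_u=(1-\tau)\bra u\trho_\alpha^{BE}\ket u+\tau q(u)\rho_\alpha^E$. These states average to $\rho_\alpha^E$, and
\begin{align}
\sigma_u-\rho_\alpha^E=\frac{1-\tau}{p(u)}\,\bra u\left(\trho_\alpha^{BE}-P_\alpha\otimes\rho_\alpha^E\right)\ket u=O(\alpha),
\end{align}
because the operator in parentheses is a polynomial in $\alpha$ that vanishes at zero. Hence $g_1=\sum_up(u)\chi_2(\sigma_u\|\rho_\alpha^E)=O(\alpha^2)$. Lemma~\ref{lm:list}, applied with order $1$, gives $C\leq\Delta\leq\mu_T^*$ for large $T$.

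Secrecy is required of Alice's key. As in~\eqref{eq:sum}, $\log M-\mathbb H(K|\mathbf EW)=\Delta-C$. With $\mathbb H_b$ the binary entropy, Fano's inequality yields
\begin{align}
S=\log M-\mathbb H(\widehat K|\mathbf EW)\leq\log M-\mathbb H(K|\mathbf EW)+\mathbb H(K|\widehat K)\leq\Delta+\mathbb H_b(P_e)+P_e\log M\to0.
\end{align}
Letting $\eta,\tau\to0$ and then $s\to0$ proves~\eqref{eq:reverse}. Finally, expanding the logarithms of the product states gives
\begin{align}
\D{\trho_1^{BE}}{\trho_0^B\otimes\trho_0^E}=\D{\trho_1^{BE}}{\trho_1^B\otimes\trho_1^E}+\D{\trho_1^E}{\trho_0^E}+\D{\trho_1^B}{\trho_0^B}.
\end{align}
The first two terms on the right are finite, and both sides are infinite if the third is. This proves~\eqref{eq:reverse2}.\hfill$\square$

\begin{remark}
Only pairwise independence of the entries was used, so the list can be described by $2bT$ bits. Label the indices by distinct elements $z_{k,j}$ of the field with $2^{bT}$ elements, publish a uniform pair $(Z_0,Z_1)$, and set $W_{k,j}=Z_0+z_{k,j}Z_1$. In the reverse protocol, Bob draws $Z_1$ uniformly and solves for the $Z_0$ that puts his preimage at $(K,J)$. Then $(Z_0,Z_1,K,J)$ is uniform, and each decoy is still uniform and independent of $\mathbf X$.
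\end{remark}

\section{Proof of Theorem~\ref{th:unknown}}
\label{app:unknown}

We start from a formula for Eve's state that also appears in~\cite{TB}. The operators $A_i\eqdef\sum_j(\sqrt\chi)_{j,i}\widetilde E_j$ are Kraus operators of $\calE$, and the matrix with entries $\operatorname{tr}(\widetilde E_j\rho\widetilde E_k^\dagger)$ is $I\otimes\rho$. The complementary channel $\rho\mapsto[\operatorname{tr}(A_i\rho A_{i'}^\dagger)]_{i,i'}$ is therefore
\begin{align}
\label{eq:comp}
\rho\mapsto\sqrt{\overline\chi}\,(I\otimes\rho)\,\sqrt{\overline\chi},
\end{align}
where the bar denotes complex conjugation. If $\chi\succ0$, the $A_i$ are linearly independent, so every complementary channel is~\eqref{eq:comp} followed by an isometry. If in addition $\rho_0^E\succ0$, comparing ranks shows that this isometry is unitary and that $\rho_0^{\tA}\succ0$.

If no channel satisfies both~\eqref{eq:condE} and~\eqref{eq:condchi}, or if $\rho_1^{\tA}=\rho_0^{\tA}$, the idle protocol proves the theorem. We may thus assume from now on that
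\begin{align}
\label{eq:wlog}
\rho_0^{\tA}\succ0\qquad\text{and}\qquad\rho_1^{\tA}\neq\rho_0^{\tA}.
\end{align}

\subsection{Covert communication over nearby channels}

Let $\calG$ be the set of channels satisfying~\eqref{eq:condchi}, and let $\calK\supset\calG$ be the compact set of channels with $\lambda_{\min}(\chi)\geq\tl^\chi/2$. On $\calK$, we represent Eve's states by~\eqref{eq:comp} and write $G_s^E(\calE)\eqdef\G{s}{\rho_1^E}{\rho_0^E}$. Fix any norm on linear maps from the operators on $\tA$ to those on $B$.

\begin{lemma}
\label{lm:robust}
For every $\eta>0$, there are $s\in\,]0,1[$ and $\tau,\xi,c>0$ with the following property. For $\calF\in\calG$, set
\begin{align}
\label{eq:param}
\beta_x\eqdef\calF(\rho_x^{\tA})+\tau I,\qquad R\eqdef G_s^E(\calF)+\eta.
\end{align}
If $\alpha\leq\tau/2$, then every channel $\calE$ with $\|\calE-\calF\|\leq2\xi$ lies in $\calK$ and satisfies~\eqref{eq:match}, $\chi_2^E\geq c$, and
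\begin{align}
\label{eq:rate}
\G{-s}{\beta_1}{\beta_0}-R\geq D(\calE)-4\eta.
\end{align}
\end{lemma}
\begin{proof}
On $\calK$, the states $\rho_x^B$ and $\rho_x^E$ depend continuously on the channel. By~\eqref{eq:comp} and~\eqref{eq:wlog}, we have $\rho_0^E\succ0$ and $\rho_1^E\neq\rho_0^E$. Moreover, $\rho_0^B\succeq\lambda_{\min}(\chi)\sum_j\widetilde E_j\rho_0^{\tA}\widetilde E_j^\dagger=\lambda_{\min}(\chi)I\succ0$. Thus $D(\cdot)$ and $\chi_2^E$ are continuous on $\calK$, and $\chi_2^E$ has a positive minimum $c$.

As $s$ decreases to zero, the continuous functions $\G{-s}{\rho_1^B}{\rho_0^B}-G_s^E$ increase to $D(\cdot)$. By Dini's theorem, some $s$ makes the difference at most $\eta$ on all of $\calK$. By uniform continuity, choose $\tau$ so that adding $\tau I$ to both arguments changes $\G{-s}{\rho_1^B}{\rho_0^B}$ by at most $\eta$ on $\calK$. Then $\G{-s}{\beta_1}{\beta_0}-R\geq D(\calF)-3\eta$.

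By uniform continuity again, choose $\xi$ so that $\calF\in\calG$ and $\|\calE-\calF\|\leq2\xi$ imply
\begin{align}
\calE\in\calK,\qquad\calE(\rho_x^{\tA})\preceq\calF(\rho_x^{\tA})+\frac\tau2I,\qquad G_s^E(\calE)\leq G_s^E(\calF)+\eta,\qquad D(\calE)\leq D(\calF)+\eta.
\end{align}
Since $\rho_\alpha^B\preceq\rho_0^B+\alpha I$, both~\eqref{eq:match} and~\eqref{eq:rate} follow.
\end{proof}

\subsection{Perfectly covert tomography}

Let $H_1,\dots,H_h$, with $h=2(d^2-1)$, consist of a basis of the traceless Hermitian operators together with their negatives. By~\eqref{eq:wlog}, we can scale them so that every $\theta_a\eqdef\rho_0^{\tA}+H_a$ is a state. These states average to $\rho_0^{\tA}$, and the operators $\Lambda_y\eqdef(I+H_y)/h$ form a measurement. Each of the two families spans the space of all operators. Hence the PMF
\begin{align}
Q_\calE(a,y)\eqdef\frac1h\tr{\Lambda_y\calE(\theta_a)}
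\end{align}
is an injective linear function of $\calE$. We use the norm $\|\calE\|\eqdef\max_{a,y}|Q_\calE(a,y)|$ in Lemma~\ref{lm:robust}.

\begin{lemma}
\label{lm:tomo}
Fix $\xi>0$ and let $m\eqdef\lceil\xi^{-2}\log T\rceil$. There is a protocol of $m$ steps, consuming a key of length $O(m)$, after which Alice and Bob share a random PMF $\widehat Q$ with finitely many possible values. For every channel and every $T\geq2h^2$,
\begin{align}
\mathbb P\left(\max_{a,y}|\widehat Q(a,y)-Q_\calE(a,y)|>\xi\right)\leq\frac1T,
\end{align}
and the joint state of Eve's systems and the public messages is exactly $(\rho_0^E)^{\otimes m}\otimes\rho_\unif$.
\end{lemma}
\begin{proof}
At step $t$, the parties take two independent uniform symbols $a_t,z_t\in\{1,\dots,h\}$ from their secret key. Alice sends $\theta_{a_t}$. Bob measures $\{\Lambda_y\}$, obtains $y_t$, and publishes $y_t+z_t$ modulo $h$. Both parties then know the pairs $(a_t,y_t)$, which are independent with law $Q_\calE$. Let $\widehat Q$ be their empirical PMF. Hoeffding's inequality bounds the probability in question by $2h^2e^{-2m\xi^2}\leq1/T$. The pads $z_t$ make the messages uniform and independent of Eve's systems. Those systems are in the state $(\rho_0^E)^{\otimes m}$, because the probes are independent and average to $\rho_0^{\tA}$.
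\end{proof}

\subsection{Proof of Theorem~\ref{th:unknown}}

Fix $\eta>0$ and take $s,\tau,\xi,c$ from Lemma~\ref{lm:robust}. The parties first run the protocol of Lemma~\ref{lm:tomo}. By a rule agreed in advance, they then select a channel $\calF\in\calG$ with $\max_{a,y}|\widehat Q(a,y)-Q_\calF(a,y)|\leq\xi$. If there is none, they remain idle. Otherwise, they run the protocol of Lemma~\ref{lm:forward} on the remaining $n\eqdef T-m$ steps, with the same $\alpha$, with $\lambda=\tl^E$, and with the parameters~\eqref{eq:param}. That lemma applies because $\alpha n=\omega(\log n)$ and $\alpha^2n\to0$.

In all cases, Bob pads his second-phase message and Alice pads $S^X$ with fresh uniform bits, up to the largest lengths required by any value of $\widehat Q$. Bob pads $S^Y$ arbitrarily. The alphabets are then fixed in advance, and the padding leaves the divergence~\eqref{eq:sum} of the second phase unchanged. Let $\calE$ satisfy~\eqref{eq:condE}, and call $\widehat Q$ \emph{accurate} if it is within $\xi$ of $Q_\calE$ in every coordinate. All thresholds on $T$ below are independent of $\calE$.

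\textbf{Secrecy and covertness.} Condition on $\widehat Q=Q$. Let $\phi_Q$ be the state of Eve's systems and the messages of the first phase. Let $\psi_Q$ be the state of Eve's systems and the message of the second phase, together with $S^X$. The second phase uses fresh randomness and depends on the first only through $Q$, so the conditional joint state is $\phi_Q\otimes\psi_Q$. Put $\pi\eqdef(\rho_0^E)^{\otimes n}\otimes\rho_\unif$. By Lemma~\ref{lm:tomo}, the reference state in~\eqref{eq:sum} is $\mathbb E[\phi_{\widehat Q}]\otimes\pi$. Joint convexity gives
\begin{align}
S+C=\D{\mathbb E[\phi_{\widehat Q}\otimes\psi_{\widehat Q}]}{\mathbb E[\phi_{\widehat Q}\otimes\pi]}\leq\mathbb E\,\D{\psi_{\widehat Q}}{\pi}.
\end{align}
The divergence on the right is zero if the parties remain idle, and it never exceeds $\alpha n\chi_2^E$ by Lemma~\ref{lm:forward}. If $\widehat Q$ is accurate and a channel $\calF$ is selected, then $\|\calE-\calF\|\leq2\xi$, and Lemmas~\ref{lm:forward} and~\ref{lm:robust} bound the divergence by $\chi_2^E\bigl(\frac{\alpha^2n}{2(1-\alpha)}+\frac1{cn^2}\bigr)$. An inaccurate $\widehat Q$ has probability at most $1/T$. Hence, for large $T$,
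\begin{align}
S+C\leq\frac{\alpha^2\chi_2^ET}{2}\left(\frac1{1-\alpha}+\frac{2}{c\alpha^2n^2T}+\frac2{\alpha T}\right).
\end{align}
The factor in parentheses does not depend on $\calE$ and tends to one. This proves~\eqref{eq:mu}, even when $\chi_2^E=0$. Since $\chi_2^E\leq1/\tl^E$, it also shows that $S\to0$ uniformly.

\textbf{Reliability.} The same case distinction gives $P_e\leq n^{-2}+T^{-1}$.

\textbf{Key length.} Suppose that $\calE\in\calG$ and that $\widehat Q$ is accurate. Some $\calF$ is then selected, since $\calE$ itself is a candidate. By~\eqref{eq:length} and~\eqref{eq:rate}, the key has length at least
\begin{align}
\label{eq:additive}
(D(\calE)-6\eta)\alpha n-\log4\geq(D(\calE)-7\eta)\alpha_TT
\end{align}
for large $T$, because $D(\cdot)$ is bounded on $\calG$ and $\alpha n/(\alpha_TT)\to1$. So far, the consumed key has length $O(\log T)$. Choosing $\eta=\zeta\gamma/7$ proves the last sentence of the theorem.

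For the general statement, both parties prefix their strings and keys with $\lceil7\eta\alpha_TT/\log2\rceil$ unused pre-shared bits. This does not change $P_e$, $S$, or $C$. By~\eqref{eq:additive}, we now have $\ell\geq\max\{D(\calE),0\}\alpha_TT$, which implies~\eqref{eq:key}, while $r_T\leq8\eta\alpha_TT$ for large $T$. For each $\eta$, there is thus a threshold $T_0(\eta)$ beyond which all the required bounds hold with $\epsilon_T=8\eta$ and $r_T\leq\epsilon_T\alpha_TT$. We conclude by letting $\eta=\eta_T$ tend to zero slowly enough that $T\geq T_0(\eta_T)$ for all large $T$. For the finitely many remaining $T$, we use the idle protocol with $\epsilon_T=1$.\hfill$\square$

\end{document}
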